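\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\opsi}{\overline{\psi}}

\title{Robust Barycenter Duality using a Single Separating Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust averaging of probability distributions can be posed as a \textit{semi-unbalanced optimal transport} (SUOT) barycenter problem. \citet{gazdieva} showed that its value is a supremum over potentials whose weighted sum is constant, and they built a neural solver on this formula. Their proof rests on the duality theorem of unbalanced transport and on an infinite-dimensional minimax theorem. We give a one-page proof that needs neither. After cutting the input spaces into small cells, we separate a polytope from a closed convex set in a Euclidean space and read the potentials off the normal vector. The argument covers all the costs and divergences of the original theorem. We also give short proofs of the accompanying saddle point theorem and quality bounds.
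\end{abstract}

\section{Introduction}

Data gathered from several sources often has to be summarized by one distribution. Optimal transport (OT) barycenters \citep{agueh} provide such a summary, but they must account for every input point, including the outliers. The semi-unbalanced barycenter lets each input be reweighted, at a price, before it is transported.

The main theorem of \citet[Theorem 1]{gazdieva} is a semi-dual formula for this problem in which the unknown barycenter no longer appears. Their solver and their other theorems all start from it. The known proof dualizes twice. It first applies the duality theorem of unbalanced OT to each input, and then applies a minimax theorem on the space of measures to remove the barycenter. It turns out that one dualization, in finite dimension, is enough.

This note makes two \textbf{contributions}.
\begin{enumerate}
\item We prove the semi-dual formula from the definitions. The only tool from convex analysis is the separation of two convex sets in $\bbR^n$, and no result about OT is used (\S\ref{sec-dual}).
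\item We obtain the other two theorems of \citet{gazdieva} by keeping the remainders in the easy half of that proof (\S\ref{sec-plans}).
\end{enumerate}

\noindent\textbf{Notations.} The index $k$ runs over $1,\dots,K$, and $f=(f_1,\dots,f_K)$ is a tuple. The spaces $\cX,\cX_k,\cY$ are non-empty compact subsets of Euclidean spaces. Continuous functions on $\cY$ form the set $\cC(\cY)$, and Borel probability measures form the set $\cP(\cY)$. For $\gamma\in\cP(\cX\times\cY)$, the first marginal is $\gamma_x$ and the conditional plans are $\gamma(\cdot|x)$. Conditional plans are always measurable in $x$. The set $\Pi(\bbQ)$ consists of the plans with second marginal $\bbQ$.

\section{Background}

We recall SUOT in \S\ref{sec-suot} and its barycenter problem in \S\ref{sec-bary}. The setting is that of \citet{gazdieva}; Appendix~\ref{app-conv} deals with a few matters of convention.

\medskip\noindent\textbf{$\psi$-divergences.} A \textit{generator} is a convex, lower semi-continuous function $\psi:[0,\infty)\to[0,\infty]$ that vanishes exactly at $1$ and has $\psi(r)/r\to\infty$ as $r\to\infty$. We set $\psi(r)=\infty$ for $r<0$. The divergence $\mathrm{D}_\psi(\mu\|\bbP)$ equals $\int\psi(\rho)\,d\bbP$ if $\mu=\rho\,\bbP$, and $\infty$ if $\mu$ has no density with respect to $\bbP$. The conjugate
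\[
\opsi(t)\defeq\sup_{r\ge0}\{rt-\psi(r)\}
\]
is finite, convex and non-decreasing.

\subsection{Semi-Unbalanced Optimal Transport}\label{sec-suot}

For $\bbP\in\cP(\cX)$, $\bbQ\in\cP(\cY)$ and a continuous cost $c:\cX\times\cY\to\bbR$, put
\[
\mathrm{SUOT}_{c,\psi}(\bbP,\bbQ)\defeq\inf_{\gamma\in\Pi(\bbQ)}\Big\{\int c\,d\gamma+\mathrm{D}_\psi(\gamma_x\|\bbP)\Big\}.
\]
This number lies in $[\min c,\max c]$, because $\bbP\otimes\bbQ$ is admissible. Classic OT is the case where $\psi=\infty$ away from $1$, so that $\opsi(t)=t$. Classic OT with the cost $\frac12\|x-y\|^2$ is denoted by $\bbW_2^2$. The \textit{$c$-transform} of $f\in\cC(\cY)$ is the continuous function
\[
f^c(x)\defeq\min_{y\in\cY}\{c(x,y)-f(y)\}=\min_{\mu\in\cP(\cY)}\int\big(c(x,y)-f(y)\big)\,d\mu(y).
\]

\subsection{Semi-Unbalanced Optimal Transport Barycenter}\label{sec-bary}

Fix inputs $\bbP_k\in\cP(\cX_k)$, continuous costs $c_k:\cX_k\times\cY\to\bbR$, generators $\psi_k$ and weights $\lambda_k\ge0$ with sum $1$. A \textit{barycenter} is a minimizer in
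\begin{equation}\label{eq-primal}
\cL^*\defeq\inf_{\bbQ\in\cP(\cY)}\sum_k\lambda_k\,\mathrm{SUOT}_{c_k,\psi_k}(\bbP_k,\bbQ).
\end{equation}
The value $\cL^*$ is finite. Potentials $f\in\cC(\cY)^K$ are \textit{$m$-congruent} if $\sum_k\lambda_kf_k\equiv m$. Indices of weight zero contribute to none of the weighted sums, so we delete them and take all $\lambda_k>0$.

\section{Related Works}

\textbf{Duality for barycenters.} Potentials with zero sum appear for balanced problems in \citep{carlier,agueh}. They underlie the continuous solvers of \citet{li} and \citet{kolesova,kolesovb}, which enforce the constraint by subtracting the weighted mean of the potentials. We use the same device. \citet{gazdieva} extend the minimax argument of \citet{kolesova} to the semi-unbalanced case. Theirs is the only earlier proof of Theorem~\ref{thm-dual} that we know.

\medskip\noindent\textbf{Multi-marginal formulations.} We borrow from \citet{carlier} the idea of forming a \textit{team} with one member from each input and sending it to its cheapest destination. Unbalanced versions are studied in \citep{sejourne,beier,buze}. The closest to our argument is \citep[Proposition 5]{sejourne}, which rewrites the SUOT barycenter problem for discrete inputs as a finite convex program. The right-hand side of our inequality \eqref{eq-teams} is the objective of that program. We need only this one inequality, and we check it directly.

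\medskip\noindent\textbf{Proof techniques.} Reduction to a finite problem is a classical route to Kantorovich duality; see \citep[Theorem 7.10]{lin} for a recent account. Our separation step is the textbook argument for Fenchel duality \citep[\S31]{rockafellar}. Optimality conditions by complementary slackness are standard in unbalanced OT \citep{liero}, and the balanced form of Theorem~\ref{thm-bounds} is \citep[Theorem 4.2]{kolesovb}. What we add is a combination of these ideas that reaches the barycenter formula without passing through any transport duality.

\section{Proposed Proof}

We state the semi-dual formula and describe our argument in \S\ref{sec-dual}, and turn to the optimal plans in \S\ref{sec-plans}. All the statements are due to \citet{gazdieva} and keep their original numbers. Appendix~\ref{app-proofs} contains the complete \underline{\textit{proofs}}.

\subsection{Deriving the Semi-Dual Formula}\label{sec-dual}

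\begin{theorem}[Semi-dual formula for the SUOT barycenter]\label{thm-dual}
The value of problem \eqref{eq-primal} satisfies
\begin{equation}\label{eq-dual}
\cL^*=\sup_{\substack{m\in\bbR,\ f\in\cC(\cY)^K\\ \sum_k\lambda_kf_k\equiv m}}\cJ(f,m),
\qquad
\cJ(f,m)\defeq m-\sum_k\lambda_k\int_{\cX_k}\opsi_k\big(-f_k^{c_k}\big)\,d\bbP_k .
\end{equation}
\end{theorem}

The inequality $\cL^*\ge\cJ(f,m)$ follows from the definitions of $f_k^{c_k}$ and $\opsi_k$. For the converse, we cut each $\cX_k$ into small cells and call a choice of one cell from each space a team. Any mixture of teams gives $K$ plans with a common second marginal, so it costs at least $\cL^*$. Geometrically, a polytope spanned by one point per team lies below the graph of the divergence. The slope of a hyperplane between the two assigns a price $u_k(A)$ to each cell $A$. Up to centering, the potential $f_k(y)$ is the least value of price plus cost of transport to $y$.

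The objective used by the solver is obtained by writing out the $c$-transforms. For conditional plans $\gamma_k(\cdot|x)$, let
\[
\widetilde{\cL}(f,\gamma,m)\defeq m-\sum_k\lambda_k\int_{\cX_k}\opsi_k\Big(-\int_\cY\big(c_k(x,y)-f_k(y)\big)\,d\gamma_k(y|x)\Big)\,d\bbP_k(x).
\]

\begin{corollary}[Maximin form]\label{cor-maximin}
We have $\min_\gamma\widetilde{\cL}(f,\gamma,m)=\cJ(f,m)$. Hence $\cL^*=\sup_{f,m}\min_\gamma\widetilde{\cL}(f,\gamma,m)$, with the same supremum as in \eqref{eq-dual}.
\end{corollary}

\begin{corollary}[One balanced input]\label{cor-zero}
If $\opsi_1(t)=t$ for all $t$, both suprema can be restricted to $m=0$.
\end{corollary}

\subsection{Optimal Plans and Quality Bounds}\label{sec-plans}

The next result describes the optimal plans through the optimal potentials.

\begin{theorem}[Optimal plans belong to saddle points]\label{thm-saddle}
Let every $\opsi_k$ be differentiable, and let $(f^*,m^*)$ attain the supremum in \eqref{eq-dual}. Let $\gamma_k^*$ be optimal SUOT plans from $\bbP_k$ to a barycenter $\bbQ^*$. Then
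\begin{enumerate}
\item[(a)] $d(\gamma_k^*)_x=\nabla\opsi_k\big(-(f_k^*)^{c_k}\big)\,d\bbP_k$ for every $k$;
\item[(b)] the conditional plans $\gamma_k^*(\cdot|x)$ minimize $\gamma\mapsto\widetilde{\cL}(f^*,\gamma,m^*)$.
\end{enumerate}
\end{theorem}

Where the density in (a) vanishes, $\gamma_k^*$ does not determine its conditional plans. There we take a Dirac mass at a measurably chosen minimizer of $c_k(x,\cdot)-f_k^*$. Under the hypotheses of the next theorem this set is $\bbP_k$-null.

\begin{theorem}[Quality bounds]\label{thm-bounds}
In the setting of Theorem~\ref{thm-saddle}, let $\widehat f$ be $\widehat m$-congruent potentials and let $\widehat\gamma_k(\cdot|x)$ be conditional plans. Suppose that $\cY$ is convex and that all the functions $c_k(x,\cdot)-\widehat f_k$ are $\beta$-strongly convex, $\beta>0$. Let $b$ be the largest value taken by any of the functions $c_k-\widehat f_k$ and $c_k-f_k^*$, and suppose that $\eta\defeq\min_k\nabla\opsi_k(-b)>0$. Then the inner and outer duality gaps
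\[
\delta_1\defeq\widetilde{\cL}(\widehat f,\widehat\gamma,\widehat m)-\cJ(\widehat f,\widehat m),
\qquad
\delta_2\defeq\cL^*-\cJ(\widehat f,\widehat m)
\]
satisfy
\[
\sum_k\lambda_k\int_{\cX_k}\bbW_2^2\big(\widehat\gamma_k(\cdot|x),\gamma_k^*(\cdot|x)\big)\,d\bbP_k(x)\le\frac{2}{\eta\beta}\,(\delta_1+\delta_2).
\]
\end{theorem}

\section{Discussion}

Table~\ref{tab} lists what the two sets of proofs rely on. The original proof of Theorem~\ref{thm-dual} is a reduction to the duality theorem for two measures, whose proof lies outside that paper. Our proof is about as long as that reduction alone. It uses no topology on measures, and it never needs an optimal plan, a barycenter or an optimal potential to exist. Nonsmooth generators and hard marginal constraints require no separate treatment.

\begin{table}[h]
\centering\small
\begin{tabular}{lp{7cm}p{4.6cm}}
\toprule
 & \citet{gazdieva} & This note\\
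\midrule
Theorem~\ref{thm-dual} & Unbalanced OT duality \citep{liero}; existence of a barycenter; weak compactness of $\cP(\cY)$; concavity of the dual objective; a minimax theorem \citep{terkelsen} & Uniform continuity of the costs; one separating hyperplane in $\bbR^n$\\[2pt]
Theorem~\ref{thm-saddle} & Reduction of unbalanced to balanced OT \citep{choi}; optimality conditions for balanced OT & Identity \eqref{eq-gap}\\[2pt]
Theorem~\ref{thm-bounds} & Comparison of each plan with an auxiliary minimizing map & Identity \eqref{eq-gap}; strong convexity at a midpoint\\
\bottomrule
\end{tabular}
\caption{Main ingredients of the proofs.}\label{tab}
\end{table}

Like the original, our argument is confined to compact spaces and continuous costs. The number of teams grows exponentially with $K$, so the construction does not give a practical solver.

\appendix
\section{Proofs}\label{app-proofs}

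\subsection{Proofs of Theorem~\ref{thm-dual} and Corollaries~\ref{cor-maximin}, \ref{cor-zero}}

We use one geometric fact. \textit{In a finite-dimensional Euclidean space, two disjoint non-empty closed convex sets, one of them compact, are strictly separated by a hyperplane.} The perpendicular bisector of a closest pair of points is such a hyperplane.

\begin{proof}[Proof of Theorem~\ref{thm-dual}]
\underline{\textbf{Part 1.} The easy inequality.}
Let $f$ be $m$-congruent and let $\bbQ\in\cP(\cY)$. Take plans $\gamma_k\in\Pi(\bbQ)$ with first marginals of the form $\rho_k\bbP_k$; all other plans have infinite divergence. By the definitions of $f_k^{c_k}$ and $\opsi_k$,
\begin{equation}\label{eq-pointwise}
c_k(x,y)\ge f_k^{c_k}(x)+f_k(y),
\qquad
\psi_k(\rho_k)\ge-\rho_kf_k^{c_k}-\opsi_k(-f_k^{c_k}).
\end{equation}
Integrate the first inequality against $\gamma_k$ and the second against $\bbP_k$, and add:
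\[
\int c_k\,d\gamma_k+\int\psi_k(\rho_k)\,d\bbP_k\ \ge\ \int f_k\,d\bbQ-\int\opsi_k(-f_k^{c_k})\,d\bbP_k .
\]
The right-hand sides have weighted sum $\cJ(f,m)$. Hence $\cL^*\ge\cJ(f,m)$.

\medskip\noindent\underline{\textbf{Part 2.} Teams.}
Fix $\varepsilon>0$. By uniform continuity, each $\cX_k$ splits into finitely many Borel cells on each of which $c_k(\cdot,y)$ varies by at most $\varepsilon$, for every $y$. Discard the $\bbP_k$-null cells. Let $c_k(A,y)$ be the $\bbP_k$-average of $c_k(\cdot,y)$ over the cell $A$; it is continuous in $y$. Let $E$ be the finite-dimensional space of tuples $\rho=(\rho_1,\dots,\rho_K)$ of real functions that are constant on cells, and put
\[
\langle u,\rho\rangle\defeq\sum_k\lambda_k\int u_k\rho_k\,d\bbP_k,
\qquad
\Psi(\rho)\defeq\sum_k\lambda_k\int\psi_k(\rho_k)\,d\bbP_k .
\]
A \textit{team} $a=(A_1,\dots,A_K)$ consists of one cell from each $\cX_k$. Define $\rho^a\in E$ and $C_a\in\bbR$ by
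\[
\rho^a_k\defeq\frac{\mathbf 1_{A_k}}{\bbP_k(A_k)},
\qquad
C_a\defeq\min_{y\in\cY}\sum_k\lambda_kc_k(A_k,y),
\]
and let $y_a$ attain the minimum. For any probability vector $(\pi_a)$, the plans $\gamma_k=\sum_a\pi_a\,(\rho_k^a\bbP_k)\otimes\delta_{y_a}$ all have the second marginal $\sum_a\pi_a\delta_{y_a}$. Using them in \eqref{eq-primal} gives
\begin{equation}\label{eq-teams}
\cL^*\le\sum_a\pi_aC_a+\Psi\Big(\sum_a\pi_a\rho^a\Big).
\end{equation}

\noindent\underline{\textbf{Part 3.} The hyperplane.}
Let $S\subset E\times\bbR$ be the convex hull of the finitely many points $(\rho^a,\ \cL^*-\varepsilon-C_a)$. By \eqref{eq-teams}, it is disjoint from $G=\{(\rho,t):t\ge\Psi(\rho)\}$. The set $G$ is closed and convex, since $\Psi$ is a finite sum of convex lower semi-continuous functions. So there are $u\in E$ and $\alpha,s\in\bbR$ with
\[
\langle u,\rho\rangle-\alpha t<s\ \text{ on }G,
\qquad
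\langle u,\rho\rangle-\alpha t>s\ \text{ on }S.
\]
The weights $\pi_a=\prod_k\bbP_k(A_k)$ give a point $(\mathbf 1,t_0)\in S$, and $t_0<\Psi(\mathbf 1)=0$ because this point is not in $G$. Comparing it with $(\mathbf 1,0)\in G$ shows that $\alpha>0$, so we rescale to $\alpha=1$. Take the supremum over $G$, which is computed cell by cell, and evaluate at the points spanning $S$:
\begin{equation}\label{eq-prices}
\sum_k\lambda_k\int\opsi_k(u_k)\,d\bbP_k\le s,
\qquad
C_a+\sum_k\lambda_ku_k(A_k)>\cL^*+s-\varepsilon\quad\text{for every team }a.
\end{equation}

\noindent\underline{\textbf{Part 4.} The potentials.}
With $A$ running over the cells of $\cX_k$, set
\begin{equation}\label{eq-potentials}
g_k(y)\defeq\min_A\{c_k(A,y)+u_k(A)\}-\varepsilon,
\qquad
m\defeq\cL^*+s-2\varepsilon,
\qquad
f_k\defeq g_k-\sum_j\lambda_jg_j+m.
\end{equation}
The $f_k$ are continuous and $m$-congruent. For each $y$ the $K$ minimizing cells form a team, so the second inequality in \eqref{eq-prices} gives $\sum_j\lambda_jg_j(y)>m$. Therefore
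\[
f_k(y)\le g_k(y)\le c_k(x,y)+u_k(x)
\]
for all $y$ and all $x$ in the retained cells. In other words, $-f_k^{c_k}\le u_k$ holds $\bbP_k$-a.e. Since $\opsi_k$ is non-decreasing, the first inequality in \eqref{eq-prices} yields $\cJ(f,m)\ge m-s=\cL^*-2\varepsilon$. As $\varepsilon>0$ was arbitrary, \eqref{eq-dual} follows.
\end{proof}

For conditional plans we need a standard selection fact. \textit{If $h$ is continuous on a product $\cX\times\cY$ of compact metric spaces, there is a Borel map $T:\cX\to\cY$ with $h(x,T(x))=\min_yh(x,y)$ for all $x$} \citep[Proposition 7.33]{bertsekas}.

\begin{proof}[Proof of Corollary~\ref{cor-maximin}]
The integral over $\cY$ in $\widetilde{\cL}$ is at least $f_k^{c_k}(x)$, and $\opsi_k$ is non-decreasing. Hence $\widetilde{\cL}(f,\gamma,m)\ge\cJ(f,m)$. Equality holds for $\gamma_k(\cdot|x)=\delta_{T_k(x)}$, where $T_k(x)$ is a Borel minimizer of $c_k(x,\cdot)-f_k$. Now apply Theorem~\ref{thm-dual}.
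\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-zero}]
Replace $f_1$ by $f_1-m/\lambda_1$ and $m$ by $0$. The new potentials are $0$-congruent. The term $\lambda_1\int f_1^{c_1}d\bbP_1$ of $\cJ$ gains $m$, so $\cJ$ is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-saddle}}

The optimal plans have finite divergence, so $(\gamma_k^*)_x=\rho_k\bbP_k$ for some densities $\rho_k$. For $m$-congruent potentials $f$, the remainders in \eqref{eq-pointwise} are
\[
h_k(x,y)\defeq c_k(x,y)-f_k(y)-f_k^{c_k}(x)\ge0,
\qquad
e_k\defeq\psi_k(\rho_k)+\rho_kf_k^{c_k}+\opsi_k(-f_k^{c_k})\ge0.
\]
Keeping them in the computation of Part 1 gives the identity
\begin{equation}\label{eq-gap}
\cL^*-\cJ(f,m)=\sum_k\lambda_k\Big[\int h_k\,d\gamma_k^*+\int e_k\,d\bbP_k\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-saddle}]
For $(f,m)=(f^*,m^*)$ the left side of \eqref{eq-gap} is zero, so every integral on the right vanishes.

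(a) For $\bbP_k$-a.e.\ $x$ we have $e_k(x)=0$. This says that the affine minorant $t\mapsto\rho_k(x)t-\psi_k(\rho_k(x))$ of $\opsi_k$ touches $\opsi_k$ at $t=-(f_k^*)^{c_k}(x)$. Its slope $\rho_k(x)$ is therefore the derivative of $\opsi_k$ at that point.

(b) We have $\int h_k(x,y)\,d\gamma_k^*(y|x)=0$ for $\bbP_k$-a.e.\ $x$ with $\rho_k(x)>0$. The same holds where $\rho_k(x)=0$, by our choice of conditional plans there. Thus $\widetilde{\cL}(f^*,\gamma^*,m^*)=\cJ(f^*,m^*)$, which is the minimum by Corollary~\ref{cor-maximin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-bounds}}

\begin{proof}[Proof of Theorem~\ref{thm-bounds}]
Let $h_k$ be the remainders for $\widehat f$. By convexity, $\nabla\opsi_k\ge\eta$ on $[-b,\infty)$. This interval contains the arguments of $\opsi_k$ in both $\cJ(\widehat f,\widehat m)$ and $\widetilde{\cL}(\widehat f,\widehat\gamma,\widehat m)$, and the former exceeds the latter by $\int h_k(x,y)\,d\widehat\gamma_k(y|x)$. Hence
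\[
\delta_1\ge\eta\sum_k\lambda_k\iint h_k(x,y)\,d\widehat\gamma_k(y|x)\,d\bbP_k(x).
\]
The interval also contains $-(f_k^*)^{c_k}(x)$, so $\rho_k\ge\eta$ a.e.\ by Theorem~\ref{thm-saddle}(a). Then \eqref{eq-gap} gives
\[
\delta_2\ge\eta\sum_k\lambda_k\iint h_k(x,y')\,d\gamma^*_k(y'|x)\,d\bbP_k(x).
\]
Finally, $h_k(x,\cdot)$ is non-negative and $\beta$-strongly convex, so
\[
h_k(x,y)+h_k(x,y')\ \ge\ 2h_k\Big(x,\frac{y+y'}2\Big)+\frac\beta4\|y-y'\|^2\ \ge\ \frac\beta2\cdot\frac{\|y-y'\|^2}{2}.
\]
The integral of the last expression against the coupling $\widehat\gamma_k(\cdot|x)\otimes\gamma_k^*(\cdot|x)$ is at least $\frac\beta2\bbW_2^2\big(\widehat\gamma_k(\cdot|x),\gamma_k^*(\cdot|x)\big)$. Adding the bounds on $\delta_1$ and $\delta_2$ proves the theorem.
\end{proof}

\section{Conventions}\label{app-conv}

\textbf{Measures with densities.} The notation paragraph of \citet{gazdieva} reserves $\cP$ for absolutely continuous measures. Their proofs, however, use Dirac masses and the weak compactness of $\cP(\cY)$, so we have allowed all Borel measures.

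Our proof of Theorem~\ref{thm-dual} also covers the literal reading, in which every measure has a Lebesgue density. Let $\cY'$ be the support of Lebesgue measure restricted to $\cY$. Absolutely continuous measures on $\cY$ are carried by $\cY'$, and the $c$-transform defined by an infimum over them is the minimum over $y\in\cY'$. Run the proof with $y$ restricted to $\cY'$. To obtain \eqref{eq-teams}, replace $\delta_{y_a}$ by the uniform distribution on the points of $\cY$ within distance $r$ of $y_a$. The plans then have densities, their first marginals are unchanged, and their costs converge as $r\to0$. Formula \eqref{eq-potentials} still defines continuous $m$-congruent potentials on all of $\cY$.

\medskip\noindent\textbf{Zero weights.} Theorem~\ref{thm-dual} and Corollary~\ref{cor-maximin} are unaffected by indices with $\lambda_k=0$. In Theorem~\ref{thm-bounds}, deleting them can only increase $\eta$, which strengthens the bound. Corollary~\ref{cor-zero} and Theorem~\ref{thm-saddle}(a) necessarily refer to indices of positive weight, since an input of weight zero has no influence on the problem and its potential is arbitrary.

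\medskip\noindent\textbf{The constant $\eta$.} The original statement of Theorem~\ref{thm-bounds} sets $\eta=\nabla\opsi(-b)$ with no index on $\psi$, and its proof uses this value for every $k$. Our definition agrees with it in that case and also allows the values $\nabla\opsi_k(-b)$ to differ.

\end{document}
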